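# Supply Fairness with Few Bins: Rounding Any Electricity Schedule with Fixed Demands to $q$ Equal Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power station must rotate a limited supply among households with fixed demands. One way to do so is to divide time into $q$ equal slots and pack a set of households into each slot, as into a bin. Baghel, Ravsky and Segal-Halevi showed that an exactly egalitarian allocation of watts can require arbitrarily many slots, even for two households, and they proposed heuristics without guarantees.

We prove that every schedule can be replaced by one with $q$ equal slots in which each household loses only $O(\log\log q)$ slots. The bound does not depend on the number of households, on their demands, or on the shares they were promised. The supply may differ from slot to slot. Equivalently, sums of knapsack polytopes with common item sizes satisfy a Shapley–Folkman bound in the maximum norm that is independent of the dimension.

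For a constant supply, it follows that $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ equal slots implement the egalitarian or leximin allocation of watts, with each household losing at most an $\varepsilon$ fraction of the period. In the worst case, $\varepsilon^{-1}-1$ slots are needed. If demands may change between slots, the loss can be linear in $q$. Our upper bounds are existence results; we do not give a polynomial-time algorithm.

**Keywords:** bin packing · fair division · electricity distribution · leximin · configuration linear program · discrepancy

## 1 Introduction

When a power station cannot serve all households at once, it has to decide who is connected at what time. Following [2, 13], we consider $n$ households and a supply $S$. Household $i$ has a demand $D[i]$ and benefits only while this demand is met in full. The households connected at any moment must have total demand at most $S$.

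Baghel, Ravsky and Segal-Halevi [2] approach this problem through bin packing. They divide time into equal slots and treat each slot as a bin of capacity $S$. In their *$k$-times bin packing* problem, every household is placed in $k$ different bins. They prove that some $k$, bounded by a superexponential function of $n$, yields the egalitarian allocation of connection *time*.

They then turn to the egalitarian allocation of *watts*. Here smaller households should be connected for longer, so each household needs its own multiplicity $k_i$. They show that no function of $n$ bounds these multiplicities. The obstacle already appears with two households.

**Example 1.1.** Let the demands be $100$ and $101$, and let $S=101$. To equalize watts, the households must be connected for $101/201$ and $100/201$ of the time. This takes $201$ equal slots. With just two slots, however, each household is within $1/402$ of its fair time.

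The example suggests asking whether a few slots always come close. With many households this is far from clear. A fair schedule may use $n$ different sets of households, each filling the supply exactly. A schedule with $q\ll n$ slots has to preserve $n$ different shares without overloading any slot.

### 1.1 Bin packing with unequal multiplicities

We allow each of the $q$ bins its own capacity. In a *fractional packing*, each bin has a probability distribution over the sets of items that fit into it. The *share* $k_i$ of item $i$ is the expected number of bins that contain it. Our main result **(Section 6)** is the following.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $q\ge4$, and take any item sizes and any $q$ bin capacities, where an item has the same size in every bin. For every fractional packing with shares $k_1,\dots,k_n$, there is a packing in which each item $i$ lies in at least*
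$$k_i-C\log\log q$$
*different bins.*

No capacity is exceeded, no bin is added, and the guarantee holds for all items simultaneously. We also show that a loss of almost one bin is unavoidable. If sizes may depend on the bin, the loss can be $q/8$. We do not know whether $\log\log q$ can be replaced by a constant.

### 1.2 Egalitarian allocation of watts

Theorem 1.2 places no restriction on the shares, so it applies to whichever fairness criterion produced them. In **Section 7** we apply it to the watts problem of [2]. The number of slots needed to give every household its fair connection time, up to an $\varepsilon$ fraction of the period, lies between $\varepsilon^{-1}-1$ and $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$. Thus the impossibility in [2] concerns exact equality only.

### 1.3 Outline of the proof

*Sizes in a bounded range* **(Section 4)**. Suppose the total size is at most $2^L$ times the smallest size, and there are at most $2^L$ bins. Removing an item from a bin leaves enough room to treat its much smaller items as divisible. Divisible items can be controlled by few linear constraints, which makes iterated rounding possible. We spread the removals so that each item loses $O(\log L)$ bins.

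*Arbitrary sizes* **(Section 5)**. We round the items one range of sizes at a time, from large to small, with $L=O(\log^2q)$. The number of ranges is unbounded, so rounding one range must cost the much smaller items nothing. We achieve this by preserving the distribution of free space over the bins.

## 2 Related Literature

*Fair load shedding.* Oluwasuji et al. [13] studied fair load shedding through heuristics and integer programs. The closest work to ours is [2]. Besides the results described above, it gives approximation algorithms for equal multiplicities and four heuristics for the watts problem.

*Fair lotteries.* A schedule is a lottery over the feasible sets of a knapsack, as in the giveaway lotteries of Arbiv and Aumann [1]. Hartman et al. [8] compute approximately leximin lotteries from utilitarian optimization. Our theorem concerns the next step, which is to replace a given lottery by a short uniform one. Flanigan, Kehne and Procaccia [7] study that step for the selection of citizens' panels.

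*General rounding bounds.* The Shapley–Folkman lemma [20] gives Theorem 1.2 with loss $n$. For equal capacities and $q\le n$, the approximate Carathéodory theorem of Reis and Rothvoss [15] gives loss $O(\sqrt{q\log(2n/q)})$. Both bounds become trivial when $n$ is large.

*Bin packing.* For ordinary bin packing, the configuration linear program can be rounded with $O(\log^2 OPT)$ extra bins [11], and with $O(\log OPT)$ extra bins [10]. Packing with unequal multiplicities in identical bins is a case of bin packing with a partition matroid. For that problem, Doron-Arad, Kulik and Shachnai [4] obtain the additive term $O(OPT/(\ln\ln OPT)^{1/17})$.

One could bound the loss of an item by the number of extra bins that have to be discarded. This route cannot give Theorem 1.2. The additive gap of the linear program is unbounded [14], and Ripatti [16] showed that it can be $\Omega(\sqrt{\log OPT/\log\log OPT})$.

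*Techniques.* We use iterated rounding in the style of Beck and Fiala [3], repeated halving [12], and the rounding of Shmoys and Tardos [18]. Sorting and pairing sets by size is a form of linear grouping [6], and gluing small items was used by Rothvoss [17]. The two-coloring in Lemma 5.3 is the standard one for two permutations [19]. The link between bin packing and the discrepancy of permutations is due to Eisenbrand, Pálvölgyi and Rothvoss [5].

## 3 Definitions and Notation

### 3.1 Electricity division

A *schedule* partitions the period $[0,1]$ into finitely many intervals. In each interval it connects a set of households of total demand at most $S$. If household $i$ is connected for time $p_i$, its allocation of watts is $D[i]\,p_i$.

An *egalitarian* schedule for watts maximizes the smallest allocation. A *leximin* schedule maximizes the smallest allocation, then the second smallest, and so on.

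### 3.2 Packings

Item $i$ has size $D[i]>0$. For a set $A$ of items, let $V(A)=\sum_{i\in A}D[i]$. For a vector $z$, let $V(z)=\sum_iD[i]z_i$.

Bin $b$ has capacity $S_b$. A *configuration* of $b$ is a set $A$ with $V(A)\le S_b$. A *packing* chooses one configuration for each bin, and a *fractional packing* chooses a probability distribution over configurations. When one fractional packing is replaced by another, the *loss* of an item is the decrease in its share.

In a *two-option packing*, each bin $b$ has two *options* $b^+$ and $b^-$, with *weights* $y_b$ and $1-y_b$. Each option $a$ carries a configuration $A_a$, and we write $x_a$ for its weight. The packing is *balanced* if all weights are $1/2$.

Logarithms are to base two, and powers of two may have negative exponents. All constants are absolute.

## 4 Rounding When the Sizes Lie in a Bounded Range

### 4.1 Two lemmas on flows

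For a set $J$ of items, let $g_J(\rho)$ be the total size of those items of $J$ that have size at most $\rho$.

**Lemma 4.1.** *Let $I$ be a set of items with real targets $d_i$. For each $a$ in a finite set, let $x_a,\varphi_a,\rho_a\ge0$. Suppose that*
$$\sum_a x_a\min\{\varphi_a,g_J(\rho_a)\}\ \ge\ \sum_{i\in J}D[i]\,d_i\qquad\text{for all }J\subseteq I.$$
*Then there are vectors $z_a\in[0,1]^I$, supported on items of size at most $\rho_a$, with $V(z_a)\le\varphi_a$ and $\sum_ax_az_{ai}\ge d_i$ for all $i$.*

*Proof.* Ignore the items with $d_i\le0$. Build a network with the following arcs:

- from the source to $i$, of capacity $D[i]d_i$;
- from $i$ to $a$, of capacity $x_aD[i]$, whenever $D[i]\le\rho_a$;
- from $a$ to the sink, of capacity $x_a\varphi_a$.

The cheapest cut with exactly the items of $J$ on the source side has capacity
$$\sum_{i\notin J}D[i]d_i+\sum_ax_a\min\{\varphi_a,g_J(\rho_a)\}.$$
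So a maximum flow saturates all source arcs. Let $z_{ai}$ be the flow from $i$ to $a$ divided by $x_aD[i]$, with $z_a=0$ if $x_a=0$. ∎

The next lemma is a version of the rounding in [18].

**Lemma 4.2.** *For each bin $b$, let $z_b\in[0,1]^n$ have fractional entries only on items of size at most $\rho_b$. Then there are sets $T_b$ with $V(T_b)\le V(z_b)+\rho_b$ such that each item $i$ lies in at least $\lfloor\sum_bz_{bi}\rfloor$ of them.*

*Proof.* Keep the integral entries, and treat the others as variables in $[0,1]$. For each item, require the sum of its variables to be at least the floor of its present value. For each $b$ and $j$, require the sum over the $j$ largest fractional items of $z_b$ to be at most the ceiling of its present value.

These constraints form two laminar families, so the system is totally unimodular and has an integral solution. In each bin, every prefix sum grows by less than one. Summation by parts shows that the total size grows by at most $\rho_b$. ∎

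### 4.2 The rounding procedure

Parts (iii) and (iv) of the next proposition will let us reserve space for smaller items in Section 5.

**Proposition 4.3.** *Let $L\ge2$ be an integer. Consider a two-option packing with $M\le2^L$ bins, in which the total size of the items is at most $2^L$ times the smallest size. Each option has a real* label*. Some disjoint pairs of bins $b,b'$ are* coupled *and satisfy $y_b+y_{b'}=1$.*

*Then one can select an option $a(b)$ of each bin $b$, and a set $T_b$, such that:*

- *(i) $V(T_b)\le V(A_{a(b)})$;*
- *(ii) each item loses $O(\log L)$ in the packing $(T_b)$;*
- *(iii) exactly one bin of each coupled pair selects its $+$ option;*
- *(iv) for every $\gamma$, the number of selected options with label at least $\gamma$ is at least the original weight of all options with such labels, minus $c_1\log(2M)$. Here $c_1\ge1$ is a constant.*

*Proof.* The procedure works in rounds. A bin and its options are *open* while $0<y_b<1$. A round that starts with $m\ge12$ open bins has three steps:

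1. We arrange that only a small multiple of $m$ items need individual constraints.
2. We choose at most $0.9m$ linear constraints and move to a vertex, which closes at least $0.1m$ bins.
3. We redistribute the other items.

Put $\alpha=1/128$. For a power of two $\rho$, *class $\rho$* consists of the items with size in $(\rho/2,\rho]$. At most $L+1$ classes are nonempty.

**The state.** Each option $a$ has a vector $z_a\in[0,1]^n$, a set of *solid* items, and a number $\rho_a$. Initially $z_a$ is the indicator of $A_a$, all items of $A_a$ are solid, and $\rho_a=0$. The current share of item $i$ is $\sum_ax_az_{ai}$.

Throughout, solid items have $z_{ai}=1$, and every other item with $z_{ai}>0$ has size at most $\rho_a$. We use two operations.

- To *delete* a solid item from $a$, set $z_{ai}=0$. The item stops being solid.
- To *melt* $a$ at $\rho$, let all its solid items of size at most $\rho$ stop being solid, and replace $\rho_a$ by $\max\{\rho_a,\rho\}$. The vector $z_a$ does not change.

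An item is *live* if it is solid in some open option, and *dead* otherwise. Dead items stay dead. Closed options are not changed again until the end.

Melting has to be paid for by deleting items. Some of these deletions are postponed, and we record the candidates as *tickets*. The *levels* are the powers of two from $\lambda_0=1/\alpha$ up to $\lambda_1$, the first power of two that is at least $(L+1)/\alpha$. A ticket of level $\lambda$ names an item and has *value* $1/\lambda$. An option will hold at most one ticket for each class and level. Its tickets in one class therefore have total value less than $2\alpha$.

For each class and level we keep a set $Y_\lambda$, initially the whole class. We suppress the class in this notation. We maintain the following invariant: an open option with no ticket of this class and level has all its solid items of this class in $Y_\lambda$.

**Step 1: reducing the number of live items.** Process the classes from largest to smallest. For the current class $\rho$, let $C_a$ be the current set of solid items of this class in the open option $a$. Perform the following three actions.

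*(a)* Melt at $\rho$ every open option with $C_a\ne\emptyset$ whose tickets on items larger than $2\rho$ have total value at least $\alpha$.

*(b)* Choose a subset $Y$ of the class that minimizes
$$\frac4\alpha|Y|+\sum_{a\text{ open}}\min\{4,|C_a\setminus Y|\}.\tag{1}$$
From each open option $a$, delete $\min\{4,|C_a\setminus Y|\}$ items of $C_a\setminus Y$, deleting no item more than $4/\alpha$ times. By the max-flow min-cut theorem, this is possible if
$$\frac4\alpha|Z|+\sum_a\min\{4,|C_a\setminus(Y\cup Z)|\}\ \ge\ \sum_a\min\{4,|C_a\setminus Y|\}$$
for every $Z$ disjoint from $Y$. That inequality follows from the choice of $Y$. Then melt at $\rho$ each option from which four items were just deleted.

All items of the class outside $Y$ are now dead. Hence action (b) deletes each item at most $4/\alpha$ times over the whole procedure.

*(c)* For each level $\lambda$, let $\nu(U)$ count the open options that have no ticket of this class and level and satisfy $\emptyset\ne C_a\subseteq U$. Replace $Y_\lambda$ by a subset $U$ of it that maximizes $\nu(U)-\lambda|U|$.

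Every set $Z$ of items that just left $Y_\lambda$ satisfies $\nu(U\cup Z)-\nu(U)\le\lambda|Z|$. By Hall's theorem, each option without such a ticket and with $C_a\not\subseteq U$ can be given one on an item of $C_a\setminus U$, with at most $\lambda$ tickets per item. Issue these tickets, which restores the invariant.

An item leaves $Y_\lambda$ only once. So all tickets ever issued on an item have total value at most the number of levels, which is $O(\log L)$.

*Claim. After Step 1, at most $22\alpha m$ items are live.*

Fix a class. Let $E$ be the set of open options with $C_a\ne\emptyset$ after action (b), and let $X=\bigcup_{a\in E}C_a$ be the set of live items in the class. We cover $X$ by three kinds of sets.

First take $Z=X\setminus Y_{\lambda_0}$. Comparing $Y$ with $Y\setminus Z$ in (1) shows that at least $|Z|/\alpha$ options of $E$ meet $Z$. Each of them holds a ticket of level $\lambda_0$ in this class, of value $\alpha$.

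Next take a level $\lambda<\lambda_1$. The choice of $Y_\lambda$ gives
$$\lambda\,|Y_\lambda\setminus Y_{2\lambda}|\le\nu(Y_\lambda)-\nu(Y_\lambda\cap Y_{2\lambda}).$$
Each option counted on the right belongs to $E$ and holds a ticket of level $2\lambda$ in this class.

Finally, comparison with the empty set gives $|Y_{\lambda_1}|\le2m/\lambda_1$. Adding these bounds,
$$|X|\le2\sum_{a\in E}(\text{value of the tickets of }a\text{ in this class})+\frac{2m}{\lambda_1}.$$

Now fix an option $a$, and let $\rho$ be the smallest class for which $a\in E$. Action (a) did not melt $a$ at $\rho$, so its tickets on items larger than $2\rho$ have value less than $\alpha$. Classes $\rho$ and $2\rho$ add less than $4\alpha$. Summing over all classes, the number of live items is at most
$$2\cdot2m\cdot5\alpha+(L+1)\cdot 2m/\lambda_1\le22\alpha m.$$
This proves the claim.

**Step 2: moving the weights.** Let $c_2$ and $w_0$ be large constants. Put $\eta=1/L$ if $m\ge c_2L^5$, and $\eta=1$ otherwise. For an open option $a$, define
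$$f_a=\sum_{i\text{ dead}}D[i]z_{ai},\qquad\varphi_a=\max\{f_a,\rho_a\}.$$
If $\varphi_a>0$, the *scale* of $a$ is the power of two $v$ with $v\le\varphi_a<2v$. Let $w_v$ be the number of open options of scale $v$. A scale that occurs is *sparse* if $\eta=1$ and $w_v<w_0$, and *dense* otherwise.

For a sparse scale, put $\delta_v=v/2$. For a dense scale, let $\delta_v$ be the largest power of two not exceeding $\eta v/(2w_v)$. For an option of scale $v$, define
$$(\rho'_a,\varphi'_a)=\begin{cases}(\delta_v,\ \varphi_a-\delta_v)&\text{if }\rho_a<\delta_v,\\(\rho_a,\ \varphi_a)&\text{otherwise.}\end{cases}$$
Then
$$v/2\le\varphi'_a<2v,\qquad\max\{\rho_a,\delta_v\}\le\rho'_a\le\varphi'_a,\qquad\varphi'_a+\rho'_a\le\varphi_a+\rho_a.\tag{2}$$
If $\varphi_a=0$, put $\rho'_a=\varphi'_a=0$.

A *cell* consists of the options of one dense scale that have the same $\rho'_a$. These values are powers of two, so scale $v$ has $O(\log(2w_v/\eta))$ cells.

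Put $R=\lceil\sqrt{w_v/\eta}\,\rceil$. A cell with $w$ options gets at most $2R+1$ *thresholds*: take $R+1$ equally spaced points from $v/2$ to $2v$, and every $\lceil w/R\rceil$-th value $\varphi'_a$ in sorted order. Consecutive thresholds differ by at most $2v/R$. Fewer than $w/R$ options of the cell have $\varphi'_a$ strictly between them.

We hold the following affine functions of the open variables $y_b$ at their present values:

1. $y_b+y_{b'}$, for each open coupled pair.
2. The share of each live item.
3. The weight of each block, after sorting the open options by label and cutting them into consecutive blocks of $1/\alpha$ options. The last block may be shorter.
4. The weight of each block, after doing the same with the options of sparse scales, sorted by scale.
5. The sum of $x_a\min\{\varphi'_a,t\}$ over a cell, for each cell and each of its thresholds $t$.

A dense scale contributes $O(\sqrt{w_v/\eta}\,\log(2w_v/\eta))$ functions of type 5. If $\eta=1$, this is at most $\alpha w_v$, provided $w_0$ is large enough.

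If $\eta=1/L$, we use the fact that there are only $O(L)$ scales. Indeed, $\varphi_a>0$ only after $a$ has melted, so $\varphi_a$ is at least the smallest item size. It is also at most twice the total size. Type 5 then has $O(L^{5/2}\sqrt m)$ functions, which is at most $2\alpha m$ provided $c_2$ is large enough.

In both cases, the total number of functions is at most
$$m/2+22\alpha m+2(2\alpha m+1)+2\alpha m\le0.9m.$$
Move the open variables to a vertex of the resulting polytope in $[0,1]^m$. At most $0.9m$ of them remain fractional. Write $x'_a$ for the new weights.

**Step 3: redistributing the dead items.** In this step, the open options and dead items are those of Step 2, and sums over $a$ run over these options. Let $J$ be a set of dead items, and put $u=V(J)$. Then
$$\sum_{i\in J}D[i]\sum_ax_az_{ai}\ \le\ \sum_ax_a\min\{\varphi_a,g_J(\rho'_a)\}.$$
We claim that the right side falls by $O(\eta u)$ when $x_a,\varphi_a$ are replaced by $x'_a,\varphi'_a$. There are four cases.

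*Sparse scales $v\ge2u$.* By (2), both $\rho'_a$ and $\varphi'_a$ are at least $u$, so the old and new minima equal $u$. By type 4, the total weight of all these options falls by at most $1/\alpha$. The decrease is at most $u/\alpha$.

*A sparse scale $v<2u$.* The decrease is at most $2vw_0$.

*A dense scale $v\ge2u$.* The old and new minima equal $g_J(\rho'_a)$, which is constant on each cell. The threshold $v/2$ preserves the weight of the cell, so there is no decrease.

*A dense scale $v<2u$.* Replacing $\varphi_a$ by $\varphi'_a$ costs at most $w_v\delta_v\le\eta v$. To account for the weights, consider a cell with $w$ options, and put $t=g_J(\rho'_a)$.

If $t\notin[v/2,2v]$, then the sum of $x_a\min\{\varphi'_a,t\}$ over the cell is a multiple of a preserved function. Otherwise, let $t_1\le t\le t_2$ be consecutive thresholds. The function $\min\{\varphi,t\}$ of $\varphi$ is a convex combination of $\min\{\varphi,t_1\}$ and $\min\{\varphi,t_2\}$, plus an error in $[0,t_2-t_1]$. The error vanishes unless $t_1<\varphi<t_2$. So changing the weights costs at most $(w/R)(2v/R)$ in this cell, and at most $2\eta v$ in the whole scale.

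The scales below $2u$ sum to less than $4u$, and sparse scales occur only when $\eta=1$. This proves the claim.

Apply Lemma 4.1 to the dead items, with $x'_a,\varphi'_a,\rho'_a$ and targets $\sum_ax_az_{ai}-O(\eta)$. Use the resulting vectors as the new entries of the dead items, and set $\rho_a:=\rho'_a$. Now $f_a\le\varphi'_a$, and each item has lost $O(\eta)$. This ends the round.

**Finishing.** When at most $11$ bins are open, select their options arbitrarily, subject to (iii). In every other bin, select the option of weight one.

There are $O(\log(2M))$ rounds. By type 3, each round changes the weight of the options with label at least $\gamma$ by at most $1/\alpha$. This proves (iv), and type 1 gives (iii).

It remains to make the contents fit. Let $\Delta_a$ be the total size deleted from $a$. Let $\pi_a$ be the largest value at which $a$ has melted, or zero if it has not. Until $a$ closes, we have
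$$\sum_{i\text{ live}}D[i]z_{ai}+\max\{f_a,\rho_a\}+\rho_a\ \le\ V(A_a)-\Delta_a+2\pi_a.\tag{3}$$
This holds initially, and it is preserved by each event:

- A deletion reduces both sides equally.
- The death of an item does not increase the left side.
- A melt raises $\rho_a$ by no more than it raises $\pi_a$.
- Step 3 does not increase the left side, by (2).

Hence every selected option satisfies $V(z_a)+\rho_a\le V(A_a)-\Delta_a+2\pi_a$. We now arrange that $\Delta_a\ge2\pi_a$.

Successive melts of an option occur at increasing values. If the last one came from action (b), the four items deleted there have total size greater than $2\pi_a$.

If it came from action (a), the option holds tickets of total value at least $\alpha$ on items larger than $2\pi_a$. Assign each such selected option fractionally to these items, in proportion to the ticket values. Each item receives $O(\log L)$ in total. By the integrality of bipartite flows, there is an integral assignment with the same bound, rounded up. The assigned item was solid in $a$ when its ticket was issued, and it is too large to have melted. So it has either been deleted already, or it is still solid and we delete it now.

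Every selected option now satisfies $V(z_a)+\rho_a\le V(A_a)$, and Lemma 4.2 gives sets $T_b$ satisfying (i).

Finally, we add up the losses of an item. There are $O(L)$ rounds with $\eta=1/L$ and $O(\log L)$ rounds with $\eta=1$, so Step 3 costs $O(\log L)$ in total. The postponed deletions cost $O(\log L)$. Action (b), the last $11$ bins and Lemma 4.2 cost $O(1)$. This proves (ii). ∎

## 5 Rounding with Arbitrary Sizes

### 5.1 Gluing small items

Call a set of items *$N$-regular* if, for every $t>0$, its items of size at most $t$ have total size at most $N^2t$.

**Lemma 5.1.** *Consider a fractional packing with $q$ bins, and discard the items of share less than one. The remaining items can be partitioned into packets that form a $q$-regular set of items. The packets have a fractional packing in the same bins in which the packet containing item $i$ has share at least $k_i-4$.*

*Proof.* Divide the items into at most $q$ groups according to $\lfloor k_i\rfloor$. List each group by increasing size, and let $v_i$ be the total size of its initial segment ending at $i$.

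Let $j$ be the last item of the group with $v_j>qD[j]$, if there is one. Let $F$ be the initial segment ending at $j$. Its items are smaller than $v_j/q$, so we can greedily partition $F$ into packets with sizes in $[v_j/q,\,3v_j/q)$. Every other item is a packet by itself.

Each packet lies in an initial segment whose total size is at most $q$ times the size of the packet. So the packets of size at most $t$ have total size at most $qt$ in each group. This gives $q$-regularity.

To define the new fractional packing, lay the packets of $F$ around a circle of length $v_j$. Given a configuration $A$, choose a uniformly random arc of length $V(A\cap F)$. Replace $A\cap F$ by the packets contained in the arc. This does not increase the size of the configuration.

Each packet is included with probability at least $V(A\cap F)/v_j-3/q$. Its share is therefore at least
$$\sum_{i\in F}D[i]k_i/v_j-3\ \ge\ \lfloor k_j\rfloor-3.$$
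Doing this for every group proves the lemma. ∎

### 5.2 Preserving the smaller items

Let $B$ be a set of bins in a balanced packing. Split the items into *head items* and *tail items*. This splits each configuration into a *head* and a *tail*. Let $h(\gamma)$ be the number of options in $B$ whose tail has size at least $\gamma$.

**Lemma 5.2.** *Suppose that every tail has size at most $\theta$, and every bin of $B$ has capacity at least $\theta$. Let $T_b$, for $b\in B$, be configurations of head items, and let $e\ge0$ be an integer. Suppose that*
$$|\{b\in B:S_b-V(T_b)\ge\gamma\}|\ \ge\ h(\gamma)/2-e\qquad\text{for all }\gamma\in(0,\theta].\tag{4}$$
*Then, after emptying at most $e$ of the sets $T_b$, we can give each bin two of the original tails, using each tail once, so that each of the two fits together with $T_b$.*

*Proof.* Empty the $e$ bins with the least free space, or all bins if there are fewer. For each $\gamma\in(0,\theta]$, either all bins now have free space at least $\gamma$, or the number of such bins has grown by $e$. In both cases, this number is at least $\lceil h(\gamma)/2\rceil$.

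Sort the tails by decreasing size and the bins by decreasing free space. Give tails $2j-1$ and $2j$ to bin $j$. If tail $2j-1$ has size $\gamma>0$, then $h(\gamma)\ge2j-1$, so bin $j$ has room for it. ∎

The result is a new balanced packing in which both options of bin $b$ have the head $T_b$. The tail items lose nothing.

The next lemma handles bins whose heads involve few items. It uses the Hobby–Rice theorem [9]: *for any $p$ integrable real functions $F_1,\dots,F_p$ on a bounded interval, there is a step function $\sigma$ with values $\pm1$ and at most $p$ sign changes such that $\int\sigma F_i=0$ for all $i$.*

**Lemma 5.3.** *Consider a balanced packing that uses at most $p$ items. Its options have real labels, and the label of $b^+$ is at least that of $b^-$. Then the weights can be changed so that:*

- *(i) all shares are unchanged;*
- *(ii) at most $2p+1$ bins have fractional weights;*
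- *(iii) for every $\gamma$, the weight of the options with label at least $\gamma$ falls by at most $2p+1$. It falls by at most $1/2$ if every $+$ option has label at least $\gamma$.*

*Proof.* If the number of bins is odd, leave one unchanged. Sort the others by the labels of their $-$ options, and pair consecutive bins. Call these pairs *units*. Pair the bins again using the labels of their $+$ options, and call these pairs *links*.

Units and links form even cycles. So there are signs $\chi_b=\pm1$ that are opposite within every unit and every link.

List the units cycle by cycle, in cyclic order, and identify unit $j$ with the interval $[j-1,j)$. For each item $i$, let $F_i$ take on this interval the value
$$\sum_{b\text{ in unit }j}\chi_b\bigl(\mathbf 1[i\in A_{b^+}]-\mathbf 1[i\in A_{b^-}]\bigr).$$
Take $\sigma$ from the Hobby–Rice theorem, and let $\sigma_j$ be its average on interval $j$. For $b$ in unit $j$, put $y_b=(1+\chi_b\sigma_j)/2$.

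The share of $i$ changes by $\frac12\int\sigma F_i=0$. At most $p$ units have $\sigma_j\ne\pm1$. This gives (i) and (ii).

Each unit has $y_b+y_{b'}=1$. A link between units $j$ and $j'$ has $|y_b+y_{b'}-1|=|\sigma_j-\sigma_{j'}|/2$. Along one cycle, the sum of $|\sigma_j-\sigma_{j+1}|$ is at most the total variation of $\sigma$ on that cycle's interval. The closing link at most doubles this sum. Since $\sigma$ has total variation at most $2p$,
$$\sum_{\text{links}}|y_b+y_{b'}-1|\le2p.$$

The $-$ options with label below $\gamma$ form an initial segment of the first order, so their weight grows by at most $1/2$. The $+$ options with label below $\gamma$ form an initial segment of the second order, so their weight grows by at most $2p+1/2$. This gives (iii). ∎

### 5.3 Rounding a balanced packing

**Proposition 5.4.** *Let $N\ge4$. A balanced packing of $N$-regular items with at most $N$ bins can be replaced by a packing in which each item loses $O(\log\log N)$.*

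*Proof.* Put $K=\lceil2c_1\log(2N)\rceil$. Let $t_j=N^{-2j}\max_iD[i]$ for $j\ge0$. *Band $j$* consists of the items with size in $(t_{j+1},t_j]$. By regularity,
$$V(\text{all items below band }j)\ \le\ t_j\ <\ \text{the size of any item above band }j.\tag{5}$$
Group the bands into *windows* of $K+1$ consecutive bands. Proposition 4.3 applies to the items of any three consecutive windows, with $L=\lceil(6K+8)\log N\rceil$. Its loss is then $O(\log\log N)$.

We process the windows from large to small. Let $W_1,W_2,W_3$ be the first three windows not yet processed. We construct a new balanced packing in which:

- the two options of every bin agree on $W_1$;
- each item of $W_1\cup W_2\cup W_3$ loses $O(\log\log N)$;
- all smaller items lose nothing.

We then fix the items of $W_1$, subtract their sizes from the capacities of their bins, and continue. Each item suffers a loss in at most three steps, so this proves the proposition.

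The construction uses two scans of the bins. We first describe what they have in common.

**Marking.** Each scan uses a split into heads and tails, and a number $\theta$ that bounds all tail sizes. Label each option with the size of its tail. Name the options so that $b^+$ has the larger label, and scan the bins by increasing label of $b^+$.

To *mark* a bin, remove an item larger than $\theta$ from one of its heads, and raise that option's label to $\theta$. Every option of bin $b$ still satisfies
$$V(\text{head})+\text{label}\le S_b.\tag{6}$$

Let $\mu(\gamma)$ count the marked bins whose two tails are both smaller than $\gamma$. Consider any set $B$ of bins that includes the marked ones. For $\gamma\in(0,\theta]$, its options with label at least $\gamma$ now have total weight at least
$$h(\gamma)/2+\mu(\gamma)/2.\tag{7}$$

**First scan.** Consider only the bins with an item of $W_1\cup W_2$ in some option. The head items are those of $W_1\cup W_2\cup W_3$. Let $\theta$ be the upper end of the first band of $W_3$. By (5), it bounds all tails and is smaller than every item of $W_1\cup W_2$.

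Mark the current bin if it contains an item of $W_1\cup W_2$ that has not yet been used for marking, and use that item. Otherwise call the bin *passed*. Stop after $K$ marks, and call any bins not yet scanned *late*. Let $B$ consist of the marked and late bins.

Apply Proposition 4.3 to the heads of the marked bins. The error in part (iv) is at most $c_1\log(2K)$. Apply it separately to the heads of the late bins, coupling consecutive bins in the order of their $-$ labels. For $\gamma\in(0,\theta]$, there are two cases.

*Case 1: every late bin has $+$ label at least $\gamma$.* The late options with label below $\gamma$ are the $-$ options of an initial segment of the order. By part (iii), at most half of them, rounded up, are selected. So the error for the late bins is at most $1/2$.

*Case 2: some late bin has $+$ label below $\gamma$.* All $K$ marked bins were scanned before it, so $\mu(\gamma)=K$. The surplus $K/2$ in (7) covers the error $c_1\log(2N)$ for the late bins.

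In both cases, at least $h(\gamma)/2-O(\log K)$ selected options have label at least $\gamma$. By (6) and part (i), condition (4) holds with $e=O(\log K)$. Lemma 5.2 completes the step for the bins in $B$.

**Second scan.** Only the passed bins remain. Their items in $W_1\cup W_2$ were all used for marking, so there are at most $K$ such items. Hence some band of $W_2$ has no item in these bins.

Take the items above this band as head items, and those below it as tail items. Let $\theta$ be the upper end of the band. By (5), it bounds all tails and is smaller than every head item. Bins with two empty heads need no change. Let $B$ consist of the other passed bins.

Scan all of $B$, using the new tails as labels. This time each head item may be used for $16$ marks, after which it is *spent*. Mark the current bin whenever it contains an unspent head item. At most $16K$ bins are marked.

An unmarked bin has only spent head items when it is scanned. Put it in *group $r$* if the number of spent items at that moment lies in $[2^r,2^{r+1})$. There are at most $1+\log K$ groups. The heads in group $r$ use fewer than $2^{r+1}$ items, and each bin of the group is preceded by at least $16\cdot2^r$ marked bins.

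Apply Lemma 5.3 to the heads of each group. Fix $\gamma\in(0,\theta]$, and let $r^*$ be the largest index of a group that has a $+$ label below $\gamma$. The total error is at most
$$1+\log K+\sum_{r\le r^*}2^{r+2}\ \le\ 1+\log K+8\cdot2^{r^*}.$$
On the other hand, $\mu(\gamma)/2\ge8\cdot2^{r^*}$. If there is no such group, the error is at most $1+\log K$. So by (7), the options with label at least $\gamma$ always have weight at least $h(\gamma)/2-1-\log K$.

Only $O(K)$ bins of $B$ now have fractional weights, counting the marked ones. Apply Proposition 4.3 to their heads, with an error of $O(\log K)$ in part (iv). In every other bin, keep the head of weight one. Again (4) holds with $e=O(\log K)$, and Lemma 5.2 completes the step.

Altogether, the step uses three applications of Proposition 4.3, at most $17$ marks per item, and $O(\log K)$ emptied heads. These affect only items of $W_1\cup W_2\cup W_3$, and each of those loses $O(\log\log N)$. ∎

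## 6 On the Loss per Item

### 6.1 Upper bound

*Proof of Theorem 1.2.* By Lemma 5.1, at a loss of at most $4$ we may assume that the items are $q$-regular. They are then $N$-regular for every $N\ge q$.

Choose $s_0$ with $2^{s_0}\ge q2^n$. Round every probability down to a multiple of $2^{-s_0}$, and give the remaining probability to the empty configuration. This costs each item at most $1$. Each bin now has the uniform distribution on a list of $2^{s_0}$ configurations.

Suppose the lists have length $2^{s+1}$. Split the list of bin $b$ into $2^s$ pairs, and treat each pair as the two options of a separate bin of capacity $S_b$. This gives a balanced packing with $N=2^sq$ bins, whose shares are $2^s$ times the current ones.

Proposition 5.4 replaces each pair by one configuration. We obtain lists of length $2^s$, at a loss of $2^{-s}\cdot O(\log\log(2^sq))$. Repeat until the lists have length one. The total loss is at most
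$$5+\sum_{s\ge0}2^{-s}\cdot O\bigl(\log(s+\log q)\bigr)=O(\log\log q).\qquad∎$$

Surplus copies of an item can always be removed, so the theorem also has a two-sided form. Every point in a Minkowski sum of $q$ knapsack polytopes with common item sizes is within $O(\log\log q)$, in the maximum norm, of a sum of vertices, one from each polytope.

### 6.2 Lower bounds

**Proposition 6.1.** *For every $q$, there is an instance with equal capacities in which some item must lose $q/(q+1)$.*

*Proof.* Take $q+1$ items, each as large as a bin, and let each bin choose one uniformly. Every share is $q/(q+1)$, but every packing omits some item. ∎

The assumption that an item has the same size in every bin cannot be dropped.

**Proposition 6.2.** *Let $q$ be even. If sizes may depend on the bin, some item may have to lose $q/8$, even when all capacities are $1$ and all sizes are at most $1$.*

*Proof.* Take one special item, of size $1$ in every bin. For each set $Q$ of $q/2$ bins, take $q$ items of *type $Q$*. In bin $b$, the items whose type contains $b$ have equal sizes that sum to $1$. All other items have size $1$ there.

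Let bin $b$ hold either the special item or all items whose type contains $b$, each with probability $1/2$. The special item has share $q/2$, and every other item has share $q/4$.

Suppose a packing has loss at most $\Lambda$ for every item. The special item fills at least $q/2-\Lambda$ bins. Choose $Q$ to contain as many of these bins as possible. Then at most $\Lambda$ bins of $Q$ can hold another item.

Each of the $q/2$ bins outside $Q$ holds at most one item of type $Q$. So some item of this type appears only in bins of $Q$, and hence at most $\Lambda$ times. Therefore $q/4-\Lambda\le\Lambda$. ∎

## 7 Egalitarian Allocation of Watts

**Theorem 7.1.** *For every $\varepsilon\in(0,1/4]$ there is $q=O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ with the following property. Take any households with fixed demands, any constant supply, and any schedule with connection times $p_i$. Then some schedule with $q$ equal slots gives every household $i$*
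$$\text{time at least }p_i-\varepsilon,\qquad\text{and watts at least }D[i]\,(p_i-\varepsilon).$$
*Any $q$ with this property is at least $\varepsilon^{-1}-1$, even if it is required only for leximin schedules for watts.*

*Proof.* View the schedule as a probability distribution over configurations, and give this distribution to each of $q$ bins. The shares are $qp_i$. Choose $q$ so that $C\log\log q\le\varepsilon q$, apply Theorem 1.2, and connect each bin for time $1/q$.

For the lower bound, use the instance of Proposition 6.1. Its leximin schedule connects each household for time $1/(q+1)$, whereas a schedule with $q$ slots leaves some household unconnected. So $\varepsilon\ge1/(q+1)$. ∎

In particular, let $W^*$ be the egalitarian allocation of watts and let $d_{\max}$ be the largest demand. With $q$ equal slots, every household can receive at least $W^*-\varepsilon d_{\max}$.

This also gives a multiplicative guarantee. Suppose that all demands are at most $S$ and lie within a factor $r$ of each other, and that the total demand is at most $\ell S$. An ordinary bin packing uses at most $2\ell+1$ bins, so $W^*\ge d_{\max}/(r(2\ell+1))$. Every household then receives at least $(1-\varepsilon r(2\ell+1))\,W^*$, however many households there are.

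## 8 Conclusion and Future Directions

We have shown that, for fixed demands, restricting a schedule to $q$ equal slots costs each household $O(\log\log q)$ slots. This holds for arbitrary shares and for a supply that varies between slots. It determines, up to a doubly logarithmic factor, how many slots are needed to approximate the leximin allocation of watts in the sense of Theorem 7.1. The constant in the proof is large, and we have not tried to optimize it.

Three questions remain open.

1. Can the loss in Theorem 1.2 be bounded by an absolute constant?
2. Can the loss $O(\log\log q)$ be attained in polynomial time? Lemma 5.3 relies on the Hobby–Rice theorem, which does not supply an efficient algorithm.
3. Does a similar theorem hold when the distribution network imposes several capacity constraints on each slot?

## References

1. Arbiv, T., Aumann, Y.: Fair and truthful giveaway lotteries. AAAI (2022)
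2. Baghel, D.K., Ravsky, A., Segal-Halevi, E.: Time and supply fairness in electricity distribution using $k$-times bin packing. arXiv:2605.12812 (2026)
3. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Applied Mathematics 3 (1981)
4. Doron-Arad, I., Kulik, A., Shachnai, H.: Bin packing with partition matroid can be approximated within $o(OPT)$ bins. arXiv:2212.01025 (2022)
5. Eisenbrand, F., Pálvölgyi, D., Rothvoss, T.: Bin packing via discrepancy of permutations. ACM Transactions on Algorithms 9 (2013)
6. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\varepsilon$ in linear time. Combinatorica 1 (1981)
7. Flanigan, B., Kehne, G., Procaccia, A.D.: Fair sortition made transparent. NeurIPS (2021)
8. Hartman, E., Aumann, Y., Hassidim, A., Segal-Halevi, E.: Reducing leximin fairness to utilitarian optimization. AAAI (2025)
9. Hobby, C.R., Rice, J.R.: A moment problem in $L_1$ approximation. Proceedings of the American Mathematical Society 16 (1965)
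10. Hoberg, R., Rothvoss, T.: A logarithmic additive integrality gap for bin packing. SODA (2017)
11. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS (1982)
12. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European Journal of Combinatorics 7 (1986)
13. Oluwasuji, O.I., Malik, O., Zhang, J., Ramchurn, S.D.: Solving the fair electric load shedding problem in developing countries. Autonomous Agents and Multi-Agent Systems 34 (2020)
14. OpenAI: Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math (2026)
15. Reis, V., Rothvoss, T.: Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
16. Ripatti, A.: Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601 (2026)
17. Rothvoss, T.: Approximating bin packing within $O(\log OPT\cdot\log\log OPT)$ bins. FOCS (2013)
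18. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Mathematical Programming 62 (1993)
19. Spencer, J.: Ten Lectures on the Probabilistic Method. SIAM (1987)
20. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica 37 (1969)
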